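# THE LMS ALGORITHM IN HILBERT SPACE: CONVERGENCE AND R-TH-MEAN PREDICTION RATES WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

The adaptive filtering algorithm $h_{k+1}=h_k+\mu_k(b_k-A_kh_k)$ is studied in a separable Hilbert space, with gains of order $k^{-\alpha}$, $0\le\alpha\le1$, and $\limsup\mu_k<2$. The $A_k$ form a stationary ergodic sequence of positive semi-definite contractions whose mean is injective and has finite trace. They need not be mixing, and the spectrum of their mean may accumulate at zero. We prove that the noise-free algorithm converges in norm almost surely. With noise, it converges almost surely and in $r^{\rm th}$ mean, $r\ge2$, in two cases: the noise is an $L^r$-bounded martingale difference sequence and $\alpha>1/2$, or it satisfies an $r^{\rm th}$-moment bound for weighted partial sums and $\alpha>3/5$. For $\alpha<1$, no non-summable bound on the eigenvalues of $A_k$ can replace the trace condition. Finally, for the LMS algorithm with bounded stationary regressors and $\alpha<1$, we bound the one-step prediction error at every time. The noise must then satisfy the moment bound conditionally on the regressors, and the estimate involves neither a mixing rate nor a smallest eigenvalue.

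KEY WORDS: Adaptive filtering, kernel LMS, Kaczmarz algorithm, ergodic data, $r^{\rm th}$-mean convergence

## 1 INTRODUCTION

Many recursive procedures in signal processing and regression have the form

$$h_{k+1}=h_k+\mu_k(b_k-A_kh_k),\qquad k=1,2,3,\ldots,\tag{1}$$

where the $A_k$ are random positive semi-definite operators with common mean $A_*$. The aim is to find a solution $h_*$ of $A_*h_*=Eb_1$. The basic example is the least-mean-squares (LMS) algorithm,

$$A_k=X_k\otimes X_k,\qquad b_k=y_kX_k,\tag{2}$$

where $(X\otimes X)h=\langle X,h\rangle X$. In kernel filtering and functional regression the regressors $X_k$ lie in an infinite-dimensional Hilbert space. Then $A_*$ has finite trace and its eigenvalues tend to zero.

In finite dimensions, Kouritzin [9] extended work of Watanabe [17] and obtained rates of $r^{\rm th}$-mean convergence for (1). He replaced specific mixing hypotheses with moment bounds on partial sums of $A_k$ and $b_k$. He also drew attention to the influence of the smallest eigenvalue of $A_*$, which the user does not know. Two questions arise from that paper. How much control of the dependence in $\{A_k\}$ is really needed? What remains true when there is no smallest eigenvalue?

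Each question has been answered separately. For ergodic data and gain $1/k$, Györfi [6] and Walk and Zsidó [16] proved convergence in infinite dimensions when the spectrum of $A_*$ stays away from zero. This excludes (2). For independent data, (2) has been treated in Hilbert space by Kwapień and Mycielski [11] without noise, and by Ying and Pontil [18] and Dieuleveut and Bach [3] with noise. Smale and Zhou [15] studied a regularized algorithm under an exponential convergence assumption on the sampling. The more recent treatments of dependent data in [4, 10, 12, 14] are finite-dimensional. We know of no earlier proof that (1)–(2) converges in norm for general stationary ergodic regressors in Hilbert space, even without noise.

The usual comparison of $A_k$ with $A_*$ does not settle this. The ergodic theorem gives no rate, and there is no uniform contraction to absorb the errors. The error vector could therefore drift into ever less excited directions while keeping its length. This does happen for products of finitely many orthogonal projections, which converge weakly [1] but need not converge in norm [8].

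We show that stationarity and a finite trace prevent such a drift. The proof has three steps.

(i) An energy inequality lets us replace the gains by auxiliary gains attached to a random dyadic grid.

(ii) An induction over the scales of the grid gives a Bessel-type inequality for copies of the algorithm started at different times.

(iii) Taking a trace and using stationarity converts this inequality into convergence of a single copy.

The same reasoning gives rates for the prediction error. Let $\lambda_i$ be the eigenvalues of $A_*$. For bounded stationary regressors, $\alpha<1$, and noise satisfying a moment bound conditionally on the regressors, we obtain

$$E|\langle X_n,h_n-h_*\rangle|^r\le C\Big[\sum_i\min\Big\{\lambda_i,\frac1{n\mu_n}\Big\}+\mu_n^{r/2}\Big].\tag{3}$$

The constant $C$ does not depend on the law of the regressors.

Several ingredients are borrowed. The energy inequality underlies the worst-case analyses of LMS in [2, 7]. A trace argument was used for cyclic data in finite dimensions by Evron et al. [5]. Random dyadic grids are standard in harmonic analysis [13]. Our counterexample transports a vector by slow rotation, as in [8].

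Section 2 contains the conditions, the results and four examples. The positive results are proved in Section 3, using lemmas established in Section 4. Section 5 shows that the trace condition is sharp.

## 2 MAIN RESULTS

Let $H$ be a real separable Hilbert space. We write $\|\cdot\|$ for its norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|z\|_r=E^{1/r}\|z\|^r$. The $A_k$ are random compact self-adjoint operators on $H$, subject to the following conditions.

**(1)** The sequence $\{A_k\}$ is strictly stationary and ergodic.

**(2)** $0\le A_k\le I$, and $A_*=EA_1$ is injective.

**(3)** $\operatorname{tr}A_*<\infty$.

We use the following notation throughout.

**(A)** $B_k=A_k^{1/2}$ and $\Phi_{n,m}=(I-\mu_nA_n)\cdots(I-\mu_mA_m)$. Empty products equal $I$.

**(B)** $h_1$ and $h_*$ are non-random vectors, $g_k=h_k-h_*$, and $z_k=b_k-A_kh_*$. Thus (1) becomes

$$g_{k+1}=(I-\mu_kA_k)g_k+\mu_kz_k.\tag{4}$$

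**(C)** $\{e_i\}$ is an orthonormal eigenbasis of $A_*$ with eigenvalues $\lambda_i$, and

$$\eta(t)=\sum_i\min\{\lambda_i,1/t\}.$$

Under Condition 3, $\eta(t)$ decreases to zero as $t\to\infty$.

When noise is present we fix $r\ge2$ and impose one of two conditions.

**(4)** $\frac12<\alpha\le1$ and $\sup_k\|z_k\|_r<\infty$. Moreover $(A_k,z_k)$ is adapted to a filtration $\{\mathscr F_k\}$ with $E[z_k\mid\mathscr F_{k-1}]=0$.

**(4′)** $\frac35<\alpha\le1$, and there is a constant $C$ such that for all $m\le n$ and all real $f_m,\ldots,f_n$,

$$\Big\|\sum_{k=m}^nf_kz_k\Big\|_r\le C\Big(\sum_{k=m}^nf_k^2\Big)^{1/2}.$$

**Remark 1** For (2) with $\|X_k\|\le1$, Condition 3 and the bounds in Condition 2 hold automatically. Injectivity can then be arranged by restricting to $(\ker A_*)^\perp$, which contains every $X_k$ almost surely. Condition 4′ is the dependence condition of [9], imposed here on the noise alone. We do require strict stationarity, which [9] does not.

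Our first result concerns the noise-free algorithm.

**Proposition 2** *Suppose Conditions 1–3 hold and $0\le\alpha\le1$. Then the following is true on an event of probability one. For every sequence of gains with*

$$0<\inf_k k^\alpha\mu_k\le\sup_k k^\alpha\mu_k<\infty,\qquad\limsup_k\mu_k<2,\tag{5}$$

*every $m\ge1$ and every $x\in H$, we have $\|\Phi_{n,m}x\|\to0$ as $n\to\infty$.*

The event is the same for all gains satisfying (5), so the gains may depend on the data.

**Proposition 3** *Let $\mu_k=\mu k^{-\alpha}$ with $\mu>0$. Under Conditions 1–3 and either Condition 4 or Condition 4′,*

$$\|h_k-h_*\|\to0\ \text{ almost surely},\qquad E\|h_k-h_*\|^r\to0.$$

In infinite dimensions no rate in norm can hold uniformly over initial errors of length one. Indeed, even for $A_k\equiv A_*$ the operator $\Phi_{n,1}$ has norm at least one. The prediction error does have a uniform rate, for which neither ergodicity nor injectivity is needed.

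**Proposition 4** *Consider (1)–(2) with $\mu_k=\mu k^{-\alpha}$, $0<\mu\le1$ and $0\le\alpha<1$. Suppose $\{X_k\}$ is strictly stationary, $\|X_k\|\le1$, and $y_k=\langle h_*,X_k\rangle+\varepsilon_k$. Suppose also that for some $r\ge2$ and $\sigma\ge0$, and all finite real sequences $\{f_k\}$,*

$$E\Big[\Big|\sum_kf_k\varepsilon_k\Big|^r\ \Big|\ X_1,X_2,\ldots\Big]\le\sigma^r\Big(\sum_kf_k^2\Big)^{r/2}\quad\text{a.s.}\tag{6}$$

*Then for every $n\ge1$,*

$$\|\langle X_n,h_n-h_*\rangle\|_r\le\big(\|h_1-h_*\|+\sigma\big)\big(16\,\eta(n\mu_n)\big)^{1/r}+\sigma\sqrt{2\mu_n}.\tag{7}$$

In dimension $d$ we have $\eta(t)\le d/t$. Hence the $r^{\rm th}$ moment of the prediction error is $O(\mu_n^{r/2})$ whenever $\alpha\le2/(r+2)$, uniformly over all stationary regressors in the unit ball. This is the order found in [9] for the parameter error. In infinite dimensions, $\lambda_i=O(i^{-\beta})$ with $\beta>1$ gives $\eta(t)=O(t^{-1+1/\beta})$.

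The last result is a converse to Proposition 2.

**Proposition 5** *Let $H$ be infinite-dimensional, and let $\mu_k=\mu k^{-\alpha}$ with $0<\mu\le1$ and $0\le\alpha<1$. Suppose $1\ge s_1\ge s_2\ge\cdots\ge0$ and $\sum s_i=\infty$. Then there are a sequence $\{A_k\}$ satisfying Conditions 1 and 2 and a unit vector $x$ such that the $i^{\rm th}$ largest eigenvalue of every $A_k$ is at most $s_i$, and*

$$P\big(\|\Phi_{n,1}x\|\ge\tfrac12\text{ for all }n\big)\ge\tfrac12.$$

**Remark 6** For these gains, and under Conditions 1 and 2, an eigenvalue bound $\{s_i\}$ therefore guarantees convergence of the noise-free algorithm if and only if $\sum s_i<\infty$. We do not claim this converse for $\alpha=1$. Nor do we claim that the exponent $3/5$ in Condition 4′ is optimal.

**Example 1** Let the $X_k$ be unit vectors, $y_k=\langle h_*,X_k\rangle$ and $\mu_k=1$. Then (1)–(2) is the Kaczmarz algorithm. By Proposition 2 it almost surely recovers every $h_*$ from any stationary ergodic sequence whose marginal support spans a dense subspace. This extends the independent case treated in [11].

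**Example 2** Let $H$ be a separable reproducing kernel space with measurable kernel $K$, where $K(u,u)\le1$. Put $X_k=K(u_k,\cdot)$ with $\{u_k\}$ stationary and ergodic. Suppose that no non-zero member of $H$ vanishes at $u_1$ almost surely. Let $y_k=h_*(u_k)+\varepsilon_k$ with $h_*\in H$. Assume that the $\varepsilon_k$ have bounded variances and are centred given $u_k$ and all earlier observations.

Proposition 3 shows that kernel LMS with $\frac12<\alpha\le1$ converges to $h_*$ almost surely in $H$, and hence uniformly. No regularization or projection is needed. The inputs may contain past outputs, as in a nonlinear autoregression.

**Example 3** Let $A_k=X_k\otimes X_k$ satisfy Conditions 1 and 2, let $\mu_k=\mu k^{-\alpha}$, and consider

$$h_{k+1}=h_k+\mu_k\big(y_k-\psi(\langle h_k,X_k\rangle)\big)X_k.$$

Here $\psi'$ is continuous, positive and bounded, as in logistic regression. If $z_k=(y_k-\psi(\langle h_*,X_k\rangle))X_k$ satisfies Condition 4, then the conclusions of Proposition 3 hold. We verify this in Section 3.

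**Example 4** The factor $d$ in the bound $\eta(t)\le d/t$ reflects a real effect. Take $\mu_k=1$, no noise, $d\ge2$ and $n\ge3$. Put $D=\min\{d-1,\lfloor(n-1)/2\rfloor\}$, and let $\xi_0,\ldots,\xi_D$ be orthonormal.

Form a sequence of period $n+2D$ as follows. For $1\le i\le D$, place $(\xi_0+\xi_i)/\sqrt2$ at position $2i-1$ and $\xi_i$ at position $n+2i-2$. Place $\xi_0$ everywhere else. Start at a uniformly chosen position with $g_1=\xi_0$.

If the starting position is $2i-1$, then $g_3=\cdots=g_n=-\xi_i/2$ and $X_n=\xi_i$. Hence $E\langle X_n,g_n\rangle^2\ge D/(8n)$. Together with (7), this shows that for unit gain, unit initial error and no noise, the worst mean square prediction error over stationary regressors in the unit ball has exact order $\min\{1,d/n\}$.

## 3 PROOFS OF PROPOSITIONS 2, 3 AND 4

We extend $\{A_k\}$ to a stationary sequence indexed by all integers. Intervals are intervals of integers. Three further definitions are needed.

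**(D)** Put $Q_0=\{1\}$. Obtain $Q_{j+1}$ by attaching to $Q_j$ an interval of the same length, on the left or on the right according to a fair coin. The coins are independent of each other and of the data. Then $n_j=\max Q_j$ is uniform on $\{1,\ldots,2^j\}$, and $n_j\uparrow\infty$ almost surely.

**(E)** For $\alpha<1$, put $\nu_j=2^{-\alpha j}$, $L(k)=\min\{j:k\in Q_j\}$ and $\gamma_k=\nu_{L(k)}$ for $k\ge1$. Define

$$R_k(\nu)=(I+\nu A_k)^{-1},\qquad\Psi_{n,m}=R_n(\gamma_n)\cdots R_m(\gamma_m).$$

**(F)** For an interval $Q$, let $M_Q=|Q|^{-1}\sum_{k\in Q}A_k$, and let $Q^+$ be the adjacent interval of the same length on its right. Put $N_j=M_{Q_j^+}$ and $c=1/100$. Let $\theta_j=c$ if $Q_j$ is the left half of $Q_{j+1}$, and $\theta_j=c/2$ otherwise. Define

$$\Gamma_{J,m}=(I-\theta_{J-1}N_{J-1})\cdots(I-\theta_mN_m).$$

*Proof of Proposition 2* Lemmas 10 and 11 show that, almost surely, $\Psi_{n,m}$ and $\Gamma_{J,m}$ tend strongly to zero for every $m$. By Fubini's theorem, almost every realization of the data has this property for almost every sequence of coins. Fix such a realization.

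Now fix gains satisfying (5), an integer $m_0$ and a vector $x$. Put $x_k=\Phi_{k-1,m_0}x$. Let $p_k=-\mu_kB_kx_k$ for $k\ge m_0$ and $p_k=0$ for $k<m_0$. For all large $k$,

$$\|x_{k+1}\|^2\le\|x_k\|^2-\mu_k(2-\mu_k)\|B_kx_k\|^2,\qquad\|B_kx_{k+1}\|\le\|B_kx_k\|.$$

Consequently

$$x_{k+1}=x_k+B_kp_k,\qquad\sum_k\big(k^\alpha\|p_k\|^2+k^{-\alpha}\|B_kx_{k+1}\|^2\big)<\infty.\tag{8}$$

The sequence $\{x_k\}$ does not depend on the coins. We show that (8) forces $x_k\to0$.

*Case $\alpha<1$.* Since $k\le2^{L(k)}$, we have $\gamma_k\le k^{-\alpha}$. Also $P(L(k)>j)=P(n_j<k)\le k2^{-j}$, so $P(2^{L(k)}>t)\le2k/t$ for $t\ge1$. Integration gives

$$E\gamma_k^{-1}\le(2k)^\alpha/(1-\alpha).\tag{9}$$

Put $f_k=p_k+\gamma_kB_kx_{k+1}$. Then $x_{k+1}=R_k(\gamma_k)(x_k+B_kf_k)$. By (8) and (9), $\sum\|f_k\|^2/\gamma_k<\infty$ for almost every sequence of coins. Choose one for which this holds and all $\Psi_{n,m}$ tend strongly to zero. Linearity and Lemma 7(ii) give

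$$\|x_{n+1}\|\le\|\Psi_{n,m}x_m\|+\Big(\sum_{k\ge m}\|f_k\|^2/\gamma_k\Big)^{1/2}.$$

Let $n\to\infty$ and then $m\to\infty$.

*Case $\alpha=1$.* Choose coins for which all $\Gamma_{J,m}$ tend strongly to zero. For $j\ge1$ put

$$t_j=n_{j-1}+2^{j-1},\qquad\bar x_j=x_{t_j+1},\qquad\delta_j^2=2\sum_{t_j<k\le t_{j+1}}k\|p_k\|^2.$$

Then $2^{j-1}<t_j\le2^j$, $(t_j,t_{j+1}]\subset Q_j^+$ and $\sum\delta_j^2<\infty$. By Cauchy–Schwarz,

$$|\langle\bar x_{j+1}-\bar x_j,y\rangle|\le\delta_j\|N_j^{1/2}y\|\quad\text{for all }y\in H.\tag{10}$$

Likewise $\|x_{k+1}-\bar x_j\|\le\delta_j$ for $t_j<k\le t_{j+1}$. It is therefore enough to show that $\bar x_j\to0$.

For $1\le k\le2^{j+1}$ we have $\|\bar x_j-x_{k+1}\|\le\sum_{l=\lceil k/4\rceil}^{2^{j+1}}\|p_l\|$. We use Hardy's inequality in the form $\sum_k(\sum_{l\ge k}a_l)^2\le4\sum_ll^2a_l^2$. Since $Q_j^+\subset[1,2^{j+1}]$, it gives

$$\|N_j^{1/2}\bar x_j\|^2\le2^{1-j}\sum_{k=1}^{2^{j+1}}\big(\|B_kx_{k+1}\|^2+16k^2\|p_k\|^2\big).$$

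The right side is summable over $j$ by (8). Together with (10) and Lemma 7(iii), this shows that

$$\bar x_{j+1}=(I-\theta_jN_j)\bar x_j+N_j^{1/2}f_j\quad\text{with}\quad\sum_j\|f_j\|^2<\infty.$$

By Lemma 7(i),

$$\|\bar x_J\|\le\|\Gamma_{J,m}\bar x_m\|+\Big(\frac2c\sum_{j\ge m}\|f_j\|^2\Big)^{1/2}.$$

Let $J\to\infty$ and then $m\to\infty$. □

*Proof of Proposition 3* Take $m$ with $\mu_m\le1$. Let $\{v_k,\,k\ge m\}$ solve (4) with $v_m=0$, and put $V_m=\sup_k\|v_k\|$. Then $g_{n+1}=\Phi_{n,m}g_m+v_{n+1}$. By Proposition 2,

$$\limsup_n\|g_n\|\le V_m\ \text{ a.s.},\qquad\sup_{n\ge m}\|g_n\|\le\|g_m\|+V_m.$$

Since $g_m\in L^r$, both conclusions follow once we show that $\|V_m\|_r\to0$ along a subsequence.

Assume Condition 4. From $0\le\mu_kA_k\le I$ we get $\|(I-\mu_kA_k)v\|^2\le\|v\|^2-\|\mu_kA_kv\|^2$. Hence

$$\|v_{k+1}\|^2\le\|v_k\|^2+2\mu_k\langle v_k,z_k\rangle+2\mu_k^2\|z_k\|^2.$$

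Put $Z^2=\sum_{k\ge m}\mu_k^2\|z_k\|^2$ and $V=\max_{m\le k\le n}\|v_k\|$. The Burkholder–Davis–Gundy inequality in $L^{r/2}$ and Cauchy–Schwarz give

$$\|V\|_r^2\le C_r\|V\|_r\|Z\|_r+2\|Z\|_r^2.$$

Solving this inequality and letting $n\to\infty$, we obtain

$$\|V_m\|_r\le C\|Z\|_r\le C'\Big(\sum_{k\ge m}\mu_k^2\Big)^{1/2}\longrightarrow0.\tag{11}$$

Now assume Condition 4′ and take $m=i_0^5$. Divide time into the blocks $[i^5,(i+1)^5)$. For $k$ in block $i$, put $u_k=\sum_{l=i^5}^{k-1}\mu_lz_l$. Let $U_i$ be the largest norm of a sum of $\mu_lz_l$ over an initial segment of block $i$, including the whole block.

We bound $U_i$ by the Rademacher–Menshov argument. Each initial segment is a union of dyadic sub-blocks, at most one of each length. For a fixed length, Condition 4′ and $r\ge2$ bound the $L^r$ norm of the largest sub-block sum by $C(\sum\mu_l^2)^{1/2}$, where the sum runs over block $i$. Thus

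$$\|U_i\|_r\le C\,i^{2-5\alpha}\log(i+1).$$

The difference $w_k=v_k-u_k$ satisfies

$$w_{k+1}=(I-\mu_kA_k)w_k-\mu_kA_ku_k+d_k,\qquad w_m=0.$$

Here $d_k$ is the whole block sum when $k$ ends a block, and is zero otherwise. Apply Lemma 7(i) to the first forcing term and the triangle inequality to the second. This gives

$$V_m\le2\sum_{i\ge i_0}U_i+C\Big(\sum_{i\ge i_0}i^{4-5\alpha}U_i^2\Big)^{1/2}.$$

The series $\sum i^{2-5\alpha}\log(i+1)$ and $\sum i^{8-15\alpha}\log^2(i+1)$ both converge when $\alpha>3/5$. Hence $\|V_m\|_r\to0$ as $i_0\to\infty$. □

In Example 3 the error satisfies (4) with $A_k$ replaced by $\beta_kA_k$, where

$$\beta_k=\int_0^1\psi'(\langle h_*+sg_k,X_k\rangle)\,ds.$$

The proof of (11) did not use stationarity, so it applies to these operators for large $m$. It follows that $\sup_k\|g_k\|<\infty$ almost surely, and hence $\inf_k\beta_k>0$. Proposition 2 now applies to the gains $\mu_k\beta_k$, and the argument finishes as above.

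*Proof of Proposition 4* Fix $n$, and put $\nu=\mu_n$, $N=\lfloor n/2\rfloor$ and $m=n-N$. Define $v_k=\Phi_{n-1,k}^*X_n$. We first prove that

$$E\|v_m\|^2\le16\,\eta(n\nu).\tag{12}$$

Put $T_k=I-\nu A_k$. For a unit vector $y$, let $x_l=T_l\cdots T_1y$. Apply Lemma 7(i) to $x_l$ with no forcing, and to $x_l-y$ with forcing $f=-\nu B_ly$. These two applications yield

$$\sum_{l=0}^N\langle X_{l+1},x_l\rangle^2\le\min\Big\{\frac1\nu,\ 4\sum_{l=0}^N\langle X_{l+1},y\rangle^2\Big\}.\tag{13}$$

Let $Z_l=T_{n-l}\cdots T_{n-1}X_n$ and $a_l=E\|Z_l\|^2$. By stationarity,

$$a_l=\sum_iE\langle X_{l+1},T_l\cdots T_1e_i\rangle^2.$$

Take expectations in (13) and sum over $y=e_i$. Since $a_l$ is non-increasing, we get

$$\sum_{l=0}^Na_l\le4(N+1)\eta(n\nu),\qquad a_N\le4\eta(n\nu).\tag{14}$$

The differences $D_l=v_{n-l}-Z_l$ satisfy $D_0=0$ and

$$D_l=(I-\mu_{n-l}A_{n-l})D_{l-1}-(\mu_{n-l}-\nu)A_{n-l}Z_{l-1}.$$

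For $l\le N$ the ratio $\rho=\mu_{n-l}/\nu$ lies in $[1,n/(n-l)]$, so $(\rho-1)^2/\rho\le l/n$. Also $\nu\|B_{n-l}Z_{l-1}\|^2\le\|Z_{l-1}\|^2-\|Z_l\|^2$. Lemma 7(i) and (14) therefore give

$$E\|D_N\|^2\le\frac1n\sum_{l=1}^Nl(a_{l-1}-a_l)\le\frac1n\sum_{l=0}^Na_l\le4\eta(n\nu).$$

Since $v_m=Z_N+D_N$, this proves (12).

Finally,

$$\langle X_n,g_n\rangle=\langle v_1,g_1\rangle+\sum_{k<n}\mu_k\langle v_{k+1},X_k\rangle\varepsilon_k.$$

The coefficients of the $\varepsilon_k$ depend only on the regressors. By Lemma 7(i),

$$\sum_{k<n}\mu_k^2\langle v_{k+1},X_k\rangle^2\le\sum_{k<n}\mu_k\big(\|v_{k+1}\|^2-\|v_k\|^2\big)\le\|v_m\|^2+2\mu_n.$$

In the last step we split the sum at $m$ and used $\mu_k\le1$ and $\mu_m\le2\mu_n$. Now (7) follows from (6), (12) and $\|v_1\|\le\|v_m\|\le1$. □

## 4 SUBSIDIARY RESULTS AND THEIR PROOFS

The first three lemmas are deterministic.

**Lemma 7** *Let $A\ge0$ be a bounded operator, $B=A^{1/2}$ and $\nu>0$.*

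*(i) If $\nu A\le I$ and $x'=(I-\nu A)x+Bf$, then $\|x'\|^2+\nu\|Bx\|^2\le\|x\|^2+\|f\|^2/\nu$.*

*(ii) If $x'=(I+\nu A)^{-1}(x+Bf)$, then $\|x'\|^2+\nu\|Bx'\|^2\le\|x\|^2+\|f\|^2/\nu$.*

*(iii) If $|\langle p,y\rangle|\le a\|By\|$ for all $y$, then $p=Bf$ for some $f$ with $\|f\|\le a$.*

*Proof* For (i), put $q=f-\nu Bx$, so that $x'=x+Bq$. Then

$$\|x'\|^2\le\|x\|^2+2\langle Bx,q\rangle+\|q\|^2/\nu=\|x\|^2-\nu\|Bx\|^2+\|f\|^2/\nu.$$

For (ii), note that

$$\|x'\|^2-\|x\|^2\le2\langle x',x'-x\rangle=-2\nu\|Bx'\|^2+2\langle Bx',f\rangle,$$

and that the last term is at most $\nu\|Bx'\|^2+\|f\|^2/\nu$. For (iii), apply the Riesz theorem to the functional $By\mapsto\langle p,y\rangle$. □

The next lemma says that raising a constant gain cannot increase the total squared error of the implicit algorithm.

**Lemma 8** *Let $\nu>0$ and $0\le\nu'\le\nu$. Suppose $x_0=x_0'$, $x_l=R_l(\nu)x_{l-1}$ and $x_l'=R_l(\nu')x_{l-1}'$, for any positive semi-definite $A_1,\ldots,A_n$. Then*

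$$\sum_{l=1}^n\|B_lx_l\|^2\le\sum_{l=1}^n\|B_lx_l'\|^2.$$

*Proof* Call the two sides $a^2$ and $b^2$, with $a,b\ge0$, and put $w_l=x_l-x_l'$. Then

$$\|w_l\|^2-\|w_{l-1}\|^2\le2\langle w_l,w_l-w_{l-1}\rangle=-2\langle B_lx_l-B_lx_l',\ \nu B_lx_l-\nu'B_lx_l'\rangle.$$

Summing and using Cauchy–Schwarz, we get

$$0\ge\nu a^2+\nu'b^2-(\nu+\nu')ab=(a-b)(\nu a-\nu'b).$$

This is impossible if $a>b$. □

Let $Q$ be an interval of length $2^J$ with right endpoint $n$. Its dyadic subintervals are those obtained by repeated halving. For $t\le k$ in $Q$, let $2^{\ell(t,k)}$ be the length of the smallest dyadic subinterval containing both $t$ and $k$. Define

$$W_{t,Q}=R_t(\nu_{\ell(t,t)})R_{t+1}(\nu_{\ell(t,t+1)})\cdots R_n(\nu_{\ell(t,n)}).$$

Its adjoint is a copy of the algorithm started at time $t$, with its own decreasing gains.

**Lemma 9** *For every $y\in H$,*

$$\sum_{t\in Q}\|B_tW_{t,Q}y\|^2\le\min\Big\{\sum_{t\in Q}\|B_ty\|^2,\ \frac{\|y\|^2}{\nu_J}\Big\}.$$

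*Proof* Put

$$\mathcal E(Q,\nu,y)=\sum_{t\in Q}\|B_tR_t(\nu)\cdots R_{\max Q}(\nu)y\|^2.$$

By Lemma 8, applied to the operators in reverse order, this is non-increasing in $\nu$. We show by induction on $J$ that the left side in the lemma is at most $\mathcal E(Q,\nu_J,y)$.

For $J=0$ there is equality. For $J\ge1$, let $Q'$ and $Q''$ be the left and right halves of $Q$, and put $y'=R_{\min Q''}(\nu_J)\cdots R_n(\nu_J)y$. Then

$$W_{t,Q}y=W_{t,Q''}y\quad(t\in Q''),\qquad W_{t,Q}y=W_{t,Q'}y'\quad(t\in Q').$$

By the induction hypothesis the sum is at most

$$\mathcal E(Q'',\nu_{J-1},y)+\mathcal E(Q',\nu_{J-1},y')\le\mathcal E(Q'',\nu_J,y)+\mathcal E(Q',\nu_J,y')=\mathcal E(Q,\nu_J,y).$$

This completes the induction. Finally, $\mathcal E(Q,\nu_J,y)\le\mathcal E(Q,0,y)$ by Lemma 8, and $\mathcal E(Q,\nu_J,y)\le\|y\|^2/\nu_J$ by Lemma 7(ii). □

Two observations are used in the remaining lemmas.

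First, fix $J$ and translate time so that $Q_J$ becomes $(0,2^J]$. The translated data have the original law and are independent of the coins. For $j\le J$, the translate of $Q_j$ is uniform among the dyadic subintervals of length $2^j$. We call this the *translation principle*.

Second, the ergodic theorem in the separable Banach space of compact operators gives

$$\frac1n\sum_{k=1}^nA_k\to A_*\quad\text{in operator norm, a.s.}\tag{15}$$

Let $H_j$ be the closed span of the ranges of $B_t$, $t\in Q_j$. A vector orthogonal to every $H_j$ is annihilated by all $A_k$ with $k\ge1$, and hence by $A_*$. So the increasing spaces $H_j$ almost surely have dense union.

**Lemma 10** *Assume Conditions 1–3 and $0\le\alpha<1$. Almost surely, $\Psi_{n,m}x\to0$ in norm for all $m\ge1$ and $x\in H$.*

*Proof* Take expectations in Lemma 9 and sum over $y=e_i$. For a fixed interval $Q$ of length $2^J$, this gives

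$$2^{-J}\sum_{t\in Q}E\|W_{t,Q}^*B_t\|_{HS}^2\le\eta(2^J\nu_J).$$

For $j\le J$ and $t\in Q_j$ we have $W_{t,Q_J}^*=\Psi_{n_J,n_j+1}W_{t,Q_j}^*$. By the translation principle,

$$E\sum_{t\in Q_j}\|\Psi_{n_J,n_j+1}W_{t,Q_j}^*B_t\|_{HS}^2\le2^j\,\eta\big(2^{(1-\alpha)J}\big).$$

The right side tends to zero as $J\to\infty$. The sum on the left is non-increasing in $J$, so it tends to zero almost surely. Thus the closed subspace

$$\mathcal Z=\{x:\Psi_{n,n_j+1}x\to0\}$$

contains the range of $W_{t,Q_j}^*B_t$ for each $t\in Q_j$.

Suppose $y\perp\mathcal Z$. Then $B_tW_{t,Q_j}y=0$ for all $t\in Q_j$. If $B_ky=0$ for all $k>t$ in $Q_j$, this equation reads $R_t(\nu_0)B_ty=0$, so $B_ty=0$. Downward induction gives $y\perp H_j$. Hence $H_j\subset\mathcal Z$.

For $k\in Q_j$ the operator $R_k(\gamma_k)$ preserves $H_j$. Therefore $\Psi_{n,m}x\to0$ whenever $1\le m\le n_j$ and $x\in H_j$. Since $n_j\to\infty$, the union of the $H_j$ is dense and the $\Psi_{n,m}$ are contractions, the lemma follows. □

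For $\alpha=1$ the expectation in (9) is infinite when $k\ge2$. The products in (F) avoid this by always using the neighbouring interval on the right. The exact monotonicity of Lemma 9 is then lost, but the resulting errors can be absorbed.

**Lemma 11** *Assume Conditions 1–3. Almost surely, $\Gamma_{J,m}x\to0$ in norm for all $m\ge0$ and $x\in H$.*

*Proof* **Step 1.** Fix $J$ and a non-random $y\in H$. Call the intervals $(l2^j,(l+1)2^j]$, $l\ge0$, the intervals of level $j$. Write $\hat Q$ for the interval of the next level containing $Q$. Put $y_Q=y$ at level $J$, and at lower levels put

$$y_Q=(I-\theta_QM_{Q^+})y_{\hat Q}.$$

Here $\theta_Q=c$ if $Q$ is the left half of $\hat Q$, and $\theta_Q=c/2$ otherwise.

Let $E_j$ denote expectation averaged over the level-$j$ intervals $Q$ in $(0,2^J]$. By stationarity, $E_j$ is unchanged when $Q$ is replaced by $Q^+$. Set $m_Q=M_Qy_{\hat Q}$, and define non-negative numbers by

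$$V_j=E_j\langle y_Q,M_Qy_Q\rangle,\qquad D_j^2=E_j\|M_Qy_Q\|^2,\qquad F_j^2=E_j\|m_Q\|^2,$$

$$S_j^2=E_j\|y_Q-y_{\hat Q}\|^2,\qquad\Delta_j^2=E_j\|y_{Q^+}-y_Q\|^2.$$

Then $V_J=\langle y,A_*y\rangle$, $\Delta_J=0$ and $D_j^2\le V_j$.

We have $M_{Q^+}y_{\hat Q}=m_{Q^+}+M_{Q^+}(y_{\hat Q}-y_{\widehat{Q^+}})$. The difference in parentheses vanishes for left halves, and its $E_j$-mean square is $\Delta_{j+1}^2/2$. Hence for $j<J$,

$$S_j\le c(F_j+\Delta_{j+1}),\qquad\Delta_j\le2^{-1/2}\Delta_{j+1}+2S_j,\qquad|F_j-D_j|\le S_j.\tag{16}$$

Expanding the quadratic form in $V_j$ gives

$$V_j\le V_{j+1}-2E_j\big[\theta_Q\langle m_Q,m_{Q^+}\rangle\big]+cF_j\Delta_{j+1}+S_j^2.$$

If $Q$ is a left half, then $m_Q+m_{Q^+}=2M_{\hat Q}y_{\hat Q}$. So the left halves contribute exactly $-2cD_{j+1}^2+cF_j^2$ to the second term. By Cauchy–Schwarz the right halves contribute at most $cF_j^2/2$. Therefore

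$$V_j\le V_{j+1}-2cD_{j+1}^2+\tfrac32cF_j^2+cF_j\Delta_{j+1}+S_j^2.\tag{17}$$

Fix $i<J$. Let $F$, $S$ and $\Delta$ be the Euclidean norms of the corresponding sequences over $i\le j<J$. By (16), $\Delta\le7S$ and $S\le2cF$. Also

$$\sum_{j=i}^{J-1}D_{j+1}^2\ge(F-S)^2-V_i.$$

Summing (17), we obtain

$$(1-2c)V_i+cF^2\big[2(1-2c)^2-\tfrac32-18c\big]\le V_J.$$

For $c=1/100$ the bracket exceeds $1/5$. Thus, for every $i<J$,

$$V_i\le2\langle y,A_*y\rangle,\qquad S_i^2\le\langle y,A_*y\rangle.\tag{18}$$

**Step 2.** Under the translation principle, $y_{Q_m}$ corresponds to $\Gamma_{J,m}^*y$. For $m\le i<J$,

$$\|M_{Q_i}^{1/2}y_{Q_m}\|\le\|M_{Q_i}^{1/2}y_{Q_i}\|+\sum_{j=m}^{i-1}\|y_{Q_j}-y_{Q_{j+1}}\|.$$

Taking $y=e_l$ in (18), we get

$$E\|M_{Q_i}^{1/2}\Gamma_{J,m}^*e_l\|^2\le(i+2)^2\lambda_l.\tag{19}$$

**Step 3.** Let $x_j=\Gamma_{j,m}x$. Lemma 7(i) gives $\sum_j\langle x_j,N_jx_j\rangle<\infty$. By (15) and $n_j\le2^j$, we have $N_j\to A_*$ in norm. Hence $\langle x_j,A_*x_j\rangle\to0$. As $\{x_j\}$ is bounded and $A_*$ is injective, $x_j\to0$ weakly. This holds almost surely for all $x$ at once.

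Consequently $\Gamma_{J,m}^*e_l\to0$ weakly. Since $M_{Q_i}^{1/2}$ is a compact contraction, the left side of (19) tends to zero for each $l$. Condition 3 and (19) allow dominated convergence in $l$, so

$$E\|\Gamma_{J,m}M_{Q_i}^{1/2}\|_{HS}^2\to0.$$

By monotonicity in $J$ the convergence is also almost sure. Thus $\Gamma_{J,m}x\to0$ for all $x\in H_i$, and density completes the proof. □

## 5 SHARPNESS OF CONDITION 3

We now prove Proposition 5. The operators will carry a unit vector along a branch of a tree. The branching is chosen so large that the operators already used seldom act on the vector again.

*Weights.* Put $s_i'=\min\{s_{2i}/2,1/i\}$. This sequence is non-increasing and tends to zero, and its sum diverges by Cauchy's condensation test. Cut it into consecutive finite lists, each with sum at least one. Scale each list down so that its sum is exactly one. Each list will be assigned only once.

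*The operators.* Take a forest with $D_j$ vertices at level $j\ge0$, in which each vertex $v$ of level $j$ has children $va$, $1\le a\le q_j$. Let $\{\xi_v\}$ be an orthonormal basis of $H$ indexed by the vertices. Divide level $j$ into $G_j$ groups of size $p_j=D_j/G_j$. Give each group its own list, padded with zeros to length $p_j$.

A *burst* of level $j$ with label $a$ lasts $\ell_j=K_jp_j$ steps. At each step, the weights of each list move cyclically by one place among the vertices of its group. Each vertex $v$ thus receives weights $w_1,\ldots,w_{\ell_j}$ with sum $K_j$. For this vertex put

$$\phi_l=\frac{\pi}{2K_j}(w_1+\cdots+w_l),\qquad x_l=\xi_v\cos\phi_l+\xi_{va}\sin\phi_l.$$

Let $u_l$ be the unit vector along $x_l-x_{l-1}$, with $u_l=0$ if $w_l=0$. The operator at step $l$ of the burst is the sum of $w_l\,u_l\otimes u_l$ over all vertices of level $j$.

Put $\epsilon_j=2^{-j-3}$ and $T_j=\ell_j/\epsilon_j$. The sequence $\{A_k^{(j)}\}$ starts a burst every $T_j$ steps, uses the labels in cyclic order, and is zero between bursts. Give these periodic sequences independent uniform phases, and set $A_k=\sum_jA_k^{(j)}$.

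*The parameters.* Take $G_0=1$, let $D_0$ be the length of the first list, and put $T_{-1}=1$. For $j\ge1$ choose an integer

$$G_j\ge\frac{10D_{j-1}}{(1-\alpha)\epsilon_j^4}.\tag{20}$$

Then take $q_{j-1}$ to be a multiple of $G_j$, so large that $p_j=D_{j-1}q_{j-1}/G_j$ exceeds both $2T_{j-1}$ and the lengths of the next $G_j$ lists.

At each level $j\ge0$, once $p_j$ is fixed, let $K_j$ be the least positive integer with $K_j\mu_{2T_j}\ge4\epsilon_j^{-2}$. It exists because $T_j$ is proportional to $K_j$ and $\alpha<1$. By minimality and $\mu\le1$,

$$4\epsilon_j^{-2}\le K_j\mu_{2T_j}\le5\epsilon_j^{-2}.\tag{21}$$

*Eigenvalues and mean.* At any time the rank-one terms from the even levels are mutually orthogonal, and so are those from the odd levels. Each of these two sums is compact, with $i^{\rm th}$ eigenvalue at most $s_i'$. By Weyl's inequality, eigenvalue number $2i-1$ of $A_k$ is at most $2s_i'\le s_{2i}$. This gives the required bounds, and in particular $A_k\le I$.

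For every edge $(v,va)$, the vectors $u_l$ occur with positive probability and span the plane of $\xi_v$ and $\xi_{va}$. Hence $A_*$ is injective.

*The good event.* Let $\mathcal G$ be the event that, for every $j\ge0$, no burst of level $j$ meets $[1,2T_{j-1}]$. Then

$$P(\mathcal G^c)\le\sum_j\frac{\ell_j+2T_{j-1}}{T_j}\le\sum_j2\epsilon_j=\frac12.$$

Pass to an ergodic component of the system of phases on which $P(\mathcal G)\ge\frac12$. Each individual phase is uniform under any invariant law, so $A_*$ is unchanged. Conditions 1 and 2 now hold.

*Transport.* Work on $\mathcal G$. Let the first burst of level $j$ in positive time have label $a_j$ and end at time $\tau_j$. It starts after $2T_{j-1}$, and $\tau_j\le2T_j$. Put $\tau_{-1}=0$, fix a root $v_0$, and set $v_{j+1}=v_ja_j$. We claim that

$$\|\Phi_{\tau_j,\tau_{j-1}+1}\,\xi_{v_j}-\xi_{v_{j+1}}\|\le2\epsilon_j.\tag{22}$$

On $(\tau_{j-1},\tau_j]$, compare the solution with the path that stays at $\xi_{v_j}$ until the burst and then follows the points $x_l$ to $\xi_{v_{j+1}}$. Level $j+1$ is inactive during this time. So only levels $j-1$ and $j$ act on the path, and each produces one forcing term.

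Level $j-1$, if present, acts on the path only during its later bursts with label $a_{j-1}$. The $i^{\rm th}$ of these starts after time $iq_{j-1}T_{j-1}$ and lasts at most $T_{j-1}$ steps. The norms of the resulting forcing terms therefore sum to at most

$$T_{j-1}\sum_{1\le i\le2T_j/(q_{j-1}T_{j-1})}\mu_{iq_{j-1}T_{j-1}}\le\frac{2T_j\mu_{2T_j}}{(1-\alpha)q_{j-1}}=\frac{2D_{j-1}K_j\mu_{2T_j}}{(1-\alpha)\epsilon_jG_j}\le\epsilon_j,$$

by (20) and (21).

Now suppose that step $l$ of the level-$j$ burst occurs at time $k$. Since $\langle u_l,x_{l-1}\rangle=-\frac12\|x_l-x_{l-1}\|$, we have

$$x_l=(I-\mu_kA_k^{(j)})x_{l-1}+t_lu_l,\qquad0\le t_l\le\frac{\pi w_l}{2K_j}.$$

Also $A_k\ge w_l\,u_l\otimes u_l$. By Lemma 7(iii), $t_lu_l=B_kf_k$ with $\|f_k\|^2\le\pi^2w_l/(4K_j^2)$. Hence, by (21),

$$\sum_k\frac{\|f_k\|^2}{\mu_k}\le\frac{\pi^2}{4K_j\mu_{2T_j}}\le\epsilon_j^2.$$

Apply the triangle inequality to the first forcing term and Lemma 7(i) to the second. This proves (22).

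All the factors are contractions, so the errors in (22) add. On $\mathcal G$,

$$\|\Phi_{\tau_j,1}\xi_{v_0}-\xi_{v_{j+1}}\|\le\sum_i2\epsilon_i=\tfrac12\quad\text{for all }j.$$

Since $\|\Phi_{n,1}\xi_{v_0}\|$ is non-increasing and $\tau_j\to\infty$, Proposition 5 holds with $x=\xi_{v_0}$. □
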